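# Smoothing by mollifiers beyond the Reduction Ansatz: strongly stable KKT points

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein proved that mollifying the lower level optimal value function of a semi-infinite problem preserves Karush–Kuhn–Tucker (KKT) points and Morse indices. They assume a compact feasible set, the extended Mangasarian–Fromovitz constraint qualification, and nondegeneracy of all KKT points. We keep the first two assumptions and weaken the third to strong stability. At local minimizers nothing else is needed. At the other KKT points we impose a lower level condition, which is automatic for regularly described index sets without corners and cannot be omitted in general. After a small shift of the level, each KKT point gives rise to exactly one KKT point of the mollified problem, which is nondegenerate and has the same index. Without the lower level condition, a modified construction that depends on the objective function approximates the feasible set by one polynomial inequality. It leaves all KKT points in place and makes them nondegenerate with the same indices.

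**Keywords** Semi-infinite optimization · Smoothing · Mollifier · Strong stability · Morse index

**AMS Subject Classification** 90C34 · 90C31 · 57R12

## 1 Introduction

This article deals with problems of the form

$$SIP:\quad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,y)\ge0\ \text{ for all } y\in Y,$$

where $Y=\{y\in\mathbb R^m\mid v_l(y)\ge0,\ l\in K\}$ is nonempty and compact, $K$ is finite, and $f$, $g$ and the $v_l$ are of class $C^2$. No constraint qualification is imposed on $Y$ unless this is stated, so that every nonempty compact index set is allowed. The feasible set is

$$M=\{x\mid G(x)\ge0\},\qquad G(x)=\min_{y\in Y}g(x,y).$$

Jongen and Stein [12, 13] replace $G$ by its mollification $G^\varepsilon$. If $M$ is compact and satisfies the extended Mangasarian–Fromovitz constraint qualification, they show that the sets $\{G^\varepsilon\ge0\}$ converge to $M$ and are eventually homeomorphic to it. If, in addition, all KKT points are nondegenerate, they obtain a bijection between the KKT points of the two problems which preserves Morse indices. Nondegeneracy requires linear independence, strict complementarity and a nonsingular reduced Hessian on both levels. Its lower level part is called the Reduction Ansatz.

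We replace nondegeneracy by strong stability in the sense of Kojima [16] and Rückmann [18], that is, by local existence and uniqueness of the KKT point under $C^2$-small perturbations. Section 2 provides the definitions. Under the same assumptions on $M$, Sect. 3 proves the following.

- For every compact $Y$, the set $M$ can be approximated by a single polynomial inequality with exactly the same KKT points, all nondegenerate and with unchanged indices (Theorem 3.5).
- The unmodified mollification gives a bijection between KKT points, provided that a lower level condition holds at those KKT points which are not local minimizers. After a shift of the level of order $\varepsilon^2$, the new KKT points are nondegenerate with unchanged indices, and the approximation is an inner one (Theorem 3.6).
- For regularly described index sets without corners the lower level condition is automatic. There, strong stability of isolated KKT points is also necessary for a bijection that persists under perturbations (Theorem 3.7).

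Section 3.7 shows that the lower level condition cannot be deleted from Theorem 3.6. Section 4 draws a consequence for the min–max digraph.

The closest earlier results beyond [12, 13] concern logarithmic smoothing, which was used for nondegenerate finite problems in [10]. Jongen and Rückmann [9] proved that it turns strongly stable stationary points of finite problems into nondegenerate ones with the same index. Guerra-Vázquez and Rückmann [7] carried such a correspondence over to semi-infinite problems under the reduction approach. These constructions rest on a local description of $M$ by finitely many constraints. In our setting a KKT point may have a continuum of active indices, and no such description is assumed.

Several tools are borrowed. The local theorem of [12, 13] for nondegenerate points is used in our proofs. The flow argument in Sect. 3.2 follows [14]. Passing to parallel sets and to points where their normal is differentiable comes from Fu's Morse theory for sets of positive reach [5]; see also [1]. Guerra and Tione [6] use homology to compare indices at points of twice differentiability. The use of quadratic perturbations in Lemma 3.10 is known from finite programming [15]. The necessary conditions in Lemma 3.15 are of the kind found in [16, 18], and we derive them in the form needed here.

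## 2 Preliminaries

### 2.1 The feasible set and KKT points

We write $|\cdot|$ for the Euclidean norm, $\nabla h=(Dh)^\top$ and $A[d]=d^\top Ad$. Put

$$Y_\star(x)=\{y\in Y\mid g(x,y)=G(x)\},\qquad Y_0(x)=\{y\in Y\mid g(x,y)=0\},$$

$$\partial G(x)=\operatorname{conv}\{\nabla_xg(x,y)\mid y\in Y_\star(x)\}.$$

The function $G$ is locally Lipschitz, and its directional derivative at $x$ in direction $d$ is $\min_{\xi\in\partial G(x)}\xi^\top d$ [2]. The mapping $\partial G$ is locally bounded with closed graph. Where $G$ is differentiable, $\nabla G(x)=\nabla_xg(x,y)$ for all $y\in Y_\star(x)$.

The *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) at a zero $x$ of $G$ says that $0\notin\partial G(x)$. Equivalently, there is an *EMF vector* $d$ with $\xi^\top d>0$ for all $\xi\in\partial G(x)$. From now on $M$ is nonempty and compact and satisfies EMFCQ. Then $\partial M=G^{-1}(0)$, and $M$ is the closure of its interior. Let

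$$N(x)=\{-\lambda\xi\mid\lambda\ge0,\ \xi\in\partial G(x)\}\quad\text{for }x\in\partial M,$$

and $N(x)=\{0\}$ in the interior of $M$. A point $\bar x\in M$ is a *KKT point* if $0\in\nabla f(\bar x)+N(\bar x)$, that is, if

$$\nabla f(\bar x)=\sum_{i=1}^p\mu_ia_i,\qquad a_i=\nabla_xg(\bar x,y^i),\quad y^i\in Y_0(\bar x),\quad\mu_i\ge0,\tag{2.1}$$

for some $p\ge0$. By Carathéodory's theorem the $a_i$ can be chosen linearly independent. The KKT points form a closed set which contains all local minimizers.

Fix an open ball $\Omega\supset M$ centred at the origin. Feasible sets of perturbed and smoothed problems are always intersected with $\Omega$. Fix also $\kappa>0$ with $D_x^2g(x,y)\preceq\kappa I$ for $y\in Y$ and $x$ in a larger concentric ball. On this ball $G-\frac\kappa2|\cdot|^2$ is concave.

### 2.2 The Reduction Ansatz and strong stability

Let $\bar x\in M$, $y\in Y_0(\bar x)$ and $K_0=\{l\mid v_l(y)=0\}$. Suppose that the *linear independence constraint qualification* (LICQ) holds at $y$, that is, the $\nabla v_l(y)$, $l\in K_0$, are linearly independent. We then use local $C^2$ coordinates $w$, centred at $y$, with $w_l=v_l$ for $l\in K_0$. In these coordinates $Y=\{w_l\ge0,\ l\in K_0\}$, and the lower level multipliers are $\gamma_l=\partial g/\partial w_l(\bar x,0)\ge0$. The Hessian $D_w^2g(\bar x,0)$ represents the Hessian of the lower level Lagrangian. With $K_+=\{l\in K_0\mid\gamma_l>0\}$ put

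$$T^0=\{w\mid w_l=0,\ l\in K_0\}\ \subset\ T^+=\{w\mid w_l=0,\ l\in K_+\}.$$

For $*\in\{0,+\}$ and $\delta\ge0$ define the symmetric matrix $H_y^{*,\delta}$ by

$$H_y^{*,\delta}[d]=\min_{w\in T^*}\big(D^2g(\bar x,0)[(d,w)]+\delta|w|^2\big),\tag{2.2}$$

whenever $D_w^2g(\bar x,0)+\delta I$ is positive definite on $T^*$.

The index $y$ is *nondegenerate* if LICQ holds, $K_+=K_0$, and $D_w^2g(\bar x,0)\succ0$ on $T^0$. The *Reduction Ansatz* asks this of all active indices. Then there are only finitely many of them, $y^1,\dots,y^p$, and $M$ is described near $\bar x$ by $p$ reduced constraints of class $C^2$. At $\bar x$ these have gradients $a_i$ and Hessians $H_{y^i}^{0,0}$ (see [12, Sect. 2.2]).

A KKT point is *nondegenerate* if the Reduction Ansatz holds, the $a_i$ are linearly independent, all $\mu_i$ are positive, and $D^2f(\bar x)-\sum\mu_iH_{y^i}^{0,0}$ is nonsingular on $\{a_1,\dots,a_p\}^\perp$. The number of negative eigenvalues of this restriction is the *Morse index*. Interior points correspond to $p=0$. The same terms are used for problems with one smooth constraint.

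An *$\alpha$-perturbation* of *SIP* is a problem with $C^2$ data $(\tilde f,\tilde g)$ and the same index set such that $\|\tilde f-f\|+\|\tilde g-g\|<\alpha$. Here $\|\cdot\|$ is the $C^2$ norm on $\bar\Omega$, respectively on the product of $\bar\Omega$ with a fixed closed ball containing $Y$ in its interior.

**Definition 2.1** A KKT point $\bar x$ is *strongly stable* if there are a closed ball $U$ around $\bar x$ and $\alpha>0$ such that every $\alpha$-perturbation has exactly one KKT point in $U$. It is *objective stable* if, for some $U$ and $\alpha$, every $\alpha$-perturbation with $\tilde g=g$ has at most one KKT point in $U$.

Points that are strongly stable in the sense of [16, 18], and in particular nondegenerate ones, satisfy this definition. The class is much larger than the nondegenerate one. For example, if $D^2f\succ0$ and $g$ is concave in $x$, the minimizer is strongly stable whatever its active index set is. Indeed, under small perturbations the multipliers stay bounded and the Lagrangian stays strictly convex.

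**Definition 2.2** The *lower level condition* (LLC) holds at $\bar x\in M$ if, at every $y\in Y_0(\bar x)$, LICQ holds and $D_w^2g(\bar x,0)$ is positive semidefinite on $T^+$.

The Reduction Ansatz implies LLC. Given LICQ, the condition also holds for convex lower level problems, and whenever $K_0\setminus K_+$ has at most one element at each active index. In the latter case $T^+$ is the union of the critical cone and its negative, so the second order necessary condition applies. Thus LLC is automatic if $Y$ is *regular without corners*, by which we mean that LICQ holds throughout $Y$ and at most one $v_l$ vanishes at each point of $Y$. Intervals and balls are examples.

### 2.3 Mollifiers

Let $\eta(z)$ be proportional to $\exp(1/(|z|^2-1))$ for $|z|<1$ and zero otherwise, with $\int\eta=1$. Put $\eta_\varepsilon=\varepsilon^{-n}\eta(\cdot/\varepsilon)$ and $G^\varepsilon=\eta_\varepsilon*G$. The functions $G^\varepsilon$ are $C^\infty$ and converge to $G$ locally uniformly. For small $\varepsilon$ we have on $\bar\Omega$

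$$\nabla G^\varepsilon=\eta_\varepsilon*\nabla G,\qquad D^2G^\varepsilon\preceq\kappa I,\qquad G^\varepsilon\le G+\tfrac\kappa2\varepsilon^2.\tag{2.3}$$

The two inequalities follow from the concavity of $G-\frac\kappa2|\cdot|^2$ and the symmetry of $\eta$. The smoothed problem is

$$SIP^{\varepsilon,\tau}:\quad\min f(x)\quad\text{subject to}\quad G^\varepsilon(x)\ge\tau,$$

with feasible set $M^{\varepsilon,\tau}$. The problem studied in [12] is $SIP^{\varepsilon,0}$. For $\tau\ge0$ and small $\varepsilon$ the intersection with $\Omega$ has no effect, because $G^\varepsilon<0$ at distance greater than $\varepsilon$ from $M$.

We use the following local result. It is the content of [12, Theorem 3.7(c)], whose proof is completed in [13].

**Theorem 2.3** ([12, 13]) *A nondegenerate KKT point of SIP has a neighborhood which, for all small $\varepsilon>0$, contains exactly one KKT point of $SIP^{\varepsilon,0}$. This point is nondegenerate and has the same Morse index.*

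### 2.4 The index of a KKT point

Without the Reduction Ansatz there need not be a Hessian, so we define the index topologically. Suppose that there are finitely many KKT points. A triple $(\hat f,c_1,c_2)$ *separates* the KKT point $\bar x$ if

- $\hat f\in C^2$ has the same KKT points on $M$ as $f$, and $\hat f-f$ is constant near each of them;
- $c_1<\hat f(\bar x)<c_2$, and no other KKT point has its $\hat f$-value in $[c_1,c_2]$.

Such triples exist: add to $f$ a small multiple of a smooth function which is $1$ near $\bar x$ and $0$ near the other KKT points. We write $M_c$ for the set of feasible points with objective value at most $c$, and we use singular homology with rational coefficients.

**Definition 2.4** The point $\bar x$ has *index* $\operatorname{ind}(\bar x)=k$ if, for every separating triple, $H_j(M_{c_2},M_{c_1})$ has dimension one for $j=k$ and vanishes for $j\ne k$.

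## 3 The smoothing approach

### 3.1 Main results

We record the two standing hypotheses and add a third.

**Assumption 3.1** $M$ is compact and not empty.

**Assumption 3.2** Every point of $M$ satisfies EMFCQ.

**Assumption 3.3** Every KKT point of *SIP* is strongly stable.

Theorems 3.4–3.6 hold under these three assumptions. For Theorems 3.4 and 3.5 it suffices to have objective stability in Assumption 3.3.

**Theorem 3.4** *There are finitely many KKT points, and each has an index. The index vanishes exactly at local minimizers, and it equals the Morse index at nondegenerate points.*

**Theorem 3.5** *For every $\delta>0$ there is a polynomial $P$ such that $M_P=\{x\in\mathbb R^n\mid P(x)\ge0\}$ has the following properties.*

*(a) $\nabla P\ne0$ on $P^{-1}(0)$, and a homeomorphism of $\mathbb R^n$ which moves no point by more than $\delta$ maps $M$ onto $M_P$.*

*(b) The KKT points of $f$ on $M_P$ are exactly the KKT points of SIP.*

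*(c) On $M_P$ each KKT point $\bar x$ is nondegenerate with Morse index $\operatorname{ind}(\bar x)$.*

In particular, the two problems have the same local minimizers, the same global minimizers and the same optimal value. The polynomial depends on $f$, whereas the smoothing in the next theorem does not.

**Theorem 3.6** *Let LLC hold at every KKT point which is not a local minimizer. Choose pairwise disjoint compact neighborhoods $U(\bar x)$ of the KKT points. Then the following holds for all sufficiently small $\varepsilon>0$ and $|\tau|$.*

*(a) $M^{\varepsilon,\tau}$ satisfies EMFCQ and is homeomorphic to $M$. It tends to $M$ in the Hausdorff distance as $(\varepsilon,\tau)\to0$.*

*(b) $SIP^{\varepsilon,\tau}$ has exactly one KKT point in each $U(\bar x)$, and no others.*

*(c) This point is nondegenerate with Morse index $\operatorname{ind}(\bar x)$, unless $Df(\bar x)=0$ and $G^\varepsilon(\bar x)=\tau$. In that case it is $\bar x$ itself, with multiplier zero.*

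*(d) For $\tau=\kappa\varepsilon^2$ the exception in (c) does not occur, and $M^{\varepsilon,\tau}$ lies in the interior of $M$.*

At a nondegenerate KKT point LLC holds, and $Df(\bar x)=0$ forces $G(\bar x)>0$. Hence the case $\tau=0$ contains Theorems 3.4–3.7 of [12]. The next result, in which Assumption 3.3 is not presupposed, shows in what sense strong stability is the weakest possible hypothesis.

**Theorem 3.7** *Let Assumptions 3.1 and 3.2 hold, let $Y$ be regular without corners, and let SIP have finitely many KKT points. The following are equivalent.*

*(i) All KKT points are strongly stable.*

*(ii) There are pairwise disjoint closed balls around the KKT points and $\alpha>0$ with this property: for every $\alpha$-perturbation and all small $\varepsilon>0$, depending on the perturbation, the mollified problem with $\tau=0$ has exactly one KKT point in each ball.*

### 3.2 Convergence and homeomorphy of the feasible sets

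To treat perturbations and smoothings together, we consider pairs $(f,G)$ with $f\in C^2$ and $G$ continuous on $\bar\Omega$. Here $G$ is either a lower level optimal value function, or it is $C^1$ near its zero set, in which case $\partial G=\{\nabla G\}$. The pair is *admissible* if $G<0$ on $\partial\Omega$ and $0\notin\partial G(x)$ at all zeros of $G$. A sequence $(f^\nu,G^\nu)$, with feasible sets $M^\nu$, *approximates* an admissible pair $(f,G)$ if:

(A1) $f^\nu\to f$ in $C^1(\bar\Omega)$.

(A2) Outside any given neighborhood of $\partial M$, the functions $G^\nu$ and $G$ have the same sign for large $\nu$.

(A3) If, along a subsequence, $G^\nu(x^\nu)=0$, $x^\nu\to x$ and $\xi^\nu\in\partial G^\nu(x^\nu)$, then $(\xi^\nu)$ is bounded, and its cluster points are positive multiples of elements of $\partial G(x)$.

These conditions hold for $\alpha_\nu$-perturbations with $\alpha_\nu\to0$. They also hold for $(f,G^{\varepsilon_\nu}-\tau_\nu)$ with $(\varepsilon_\nu,\tau_\nu)\to0$, by (2.3) and because $\partial G$ is upper semicontinuous with compact convex values.

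**Lemma 3.8** *Let $(f^\nu,G^\nu)$ approximate $(f,G)$.*

*(a) For large $\nu$ the pair is admissible, and $M^\nu$ is the image of $M$ under a homeomorphism of $\mathbb R^n$. These homeomorphisms tend uniformly to the identity.*

*(b) KKT points of $(f^\nu,G^\nu)$ have bounded multipliers and accumulate only at KKT points of $(f,G)$.*

*(c) If $c_1<c_2$ are not values of $f$ at KKT points, the same is true for $(f^\nu,G^\nu)$ with large $\nu$, and the pairs $(M^\nu_{c_2},M^\nu_{c_1})$ and $(M_{c_2},M_{c_1})$ are homotopy equivalent.*

*Proof* By (A2) the zeros of $G^\nu$ approach $\partial M$. By (A3) the elements of $\partial G^\nu$ at these zeros stay bounded and away from $0$. This gives admissibility, and (b) follows by passing to the limit in the KKT condition.

If $x\in M$ is not a KKT point, separation gives a descent direction for $f$ which is also an EMF vector in case $x\in\partial M$. A partition of unity therefore yields a smooth vector field $V$ with compact support in $\Omega$ such that

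$$\xi^\top V(x)>0\quad(x\in\partial M,\ \xi\in\partial G(x)),\qquad Df(x)V(x)<0\quad(x\in M,\ f(x)\in\{c_1,c_2\}).$$

For (a) the second requirement is omitted. By (A1)–(A3) and compactness, the same inequalities hold for $(f^\nu,G^\nu)$ with large $\nu$. Let $\Phi$ be the flow of $V$. Along a trajectory, each of the functions $G$, $G^\nu$, $\min\{G,c_j-f\}$ and $\min\{G^\nu,c_j-f^\nu\}$ changes from negative to positive at every zero. So it has at most one zero.

Consequently $(x,t)\mapsto\Phi_t(x)$ embeds $\partial M\times[-1,1]$, and the image of $\partial M\times(-1,1)$ is an open neighborhood of $\partial M$. By (A2), $t\mapsto G^\nu(\Phi_t(x))$ has a zero $t_\nu(x)$, and $t_\nu\to0$ uniformly. The zero is unique and hence continuous in $x$. Reparametrize each segment piecewise linearly, fixing $\pm1$ and sending $0$ to $t_\nu(x)$, and extend by the identity. This proves (a).

For $t>0$ the map $\Phi_t$ sends $M_{c_j}$ into the open set $O_j=\{G>0,\ f<c_j\}$, and it sends $M^\nu_{c_j}$ into itself. For large $\nu$ the compact set $\Phi_1(M_{c_j})\subset O_j$ lies in $M^\nu_{c_j}$. Likewise $M^\nu_{c_j}$ lies in the neighborhood $\Phi_1^{-1}(O_j)$ of $M_{c_j}$. Thus $\Phi_1$ maps each of the two pairs into the other. Both compositions equal $\Phi_2$ and are homotopic to the identity through $\Phi_t$. Together with (b), this proves (c). □

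**Lemma 3.9** *Let $(f,G)$ be admissible, where $G$ is $C^\infty$ or a lower level optimal value function. Suppose that $c_1<c_2$ are not KKT values, and that all KKT points with values between them are nondegenerate with Morse index $k$. Then their number is $\dim H_k(M_{c_2},M_{c_1})$, and the other homology groups of this pair vanish.*

*Proof* Nondegenerate KKT points are isolated, so their number is finite. For smooth $G$ the assertion is the Morse theory of nonlinear programs [8]: up to homotopy, $M_{c_2}$ arises from $M_{c_1}$ by attaching one $k$-cell for each of these points. The other case reduces to this one by mollification, Theorem 2.3 and Lemma 3.8. □

Let $(\hat f,c_1,c_2)$ separate $\bar x$. By Lemma 3.8(b), along an approximating sequence the KKT points of $f^\nu$ and of $f^\nu+\hat f-f$ eventually lie where $\hat f-f$ is locally constant. Hence they coincide, and those with modified value in $[c_1,c_2]$ are exactly the ones near $\bar x$. We use this without further mention when applying Lemma 3.9 to separating triples.

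### 3.3 Smoothing with fixed KKT points

**Lemma 3.10** *Let $\bar x$ be objective stable, with ball $U$. There are $C,\rho>0$ such that*

$$|u^1-u^2|\le C|q^1-q^2|$$

*whenever $u^j\in M\cap U$, $q^j\in\nabla f(u^j)+N(u^j)$ and $|q^j|<\rho$ for $j=1,2$. If $Df(\bar x)=0$, then $D^2f(\bar x)$ is nonsingular.*

*Proof* Let $u^1\ne u^2$. A multiple of a reflection or of the identity gives a symmetric matrix $B$ of norm $|q^2-q^1|/|u^2-u^1|$ with $B(u^2-u^1)=q^2-q^1$. Both $u^1$ and $u^2$ are KKT points of $f(x)-(q^1)^\top x-\frac12B[x-u^1]$. For small $\rho$, objective stability therefore bounds the norm of $B$ away from zero.

If $Df(\bar x)=0$, apply the estimate with $q^j=\nabla f(u^j)$ around interior points $u$ of $M$ close to $\bar x$. This gives $|d|\le C|D^2f(u)d|$ for all $d$. Now let $u\to\bar x$. □

*Proof of Theorems 3.4 and 3.5* The KKT points are isolated and form a compact set, so there are finitely many. We modify the constraint in four steps. In each step we construct a sequence that approximates the current pair and eventually has the same KKT points. We then replace the pair by a member with large $\nu$.

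*Step 1: KKT points with $Df=0$ are made interior.* Let $V$ be a smooth vector field with compact support in $\Omega$ which is an EMF vector at each boundary KKT point with $Df=0$ and vanishes near all other KKT points. Put $S_\nu=\mathrm{id}+V/\nu$.

The pairs $(f,G\circ S_\nu)$ are semi-infinite problems which approximate $(f,G)$. They are equivalent under $S_\nu$ to $(f\circ S_\nu^{-1},G)$, and $f\circ S_\nu^{-1}\to f$ in $C^2$. All old KKT points remain KKT points. For large $\nu$ they are still objective stable, and objective stability together with Lemma 3.8(b) excludes further ones.

We may thus assume that $Df\ne0$ at all boundary KKT points. The interior ones are nondegenerate by Lemma 3.10 and are not affected by the remaining steps.

*Step 2: a parallel set.* For $u\in\partial M$, $\xi\in\partial G(u)$ and $u'\in M$ we have $0\le G(u')\le\xi^\top(u'-u)+\frac\kappa2|u'-u|^2$. By EMFCQ there is hence $R>0$ with

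$$\omega^\top(u'-u)\le\frac{|u'-u|^2}{2R}\qquad\text{for all unit vectors }\omega\in N(u).$$

So for $0<r<R$ the point $u$ is the unique nearest point in $M$ to $u+r\omega$. Conversely, the KKT conditions for a nearest point show that every $x\notin M$ has the form $u+d_M(x)\omega$ with a unit vector $\omega\in N(u)$, where $d_M$ is the distance to $M$. Thus $M$ has reach at least $R$. By [4, Theorem 4.8], $d_M$ is $C^1$ on $\{0<d_M<R\}$, and its gradient $\omega(x)$, which is the unit vector in this representation, is locally Lipschitz.

By Rademacher's theorem and the coarea formula, for almost every $r\in(0,R)$ the points of differentiability of $\omega$ are dense in the $C^1$ hypersurface $\{d_M=r\}$. Choose such values $r_\nu\to0$. For each boundary KKT point $\bar x$ put $\bar\omega=-\nabla f(\bar x)/|\nabla f(\bar x)|\in N(\bar x)$. Choose a point of differentiability $z^\nu\in\{d_M=r_\nu\}$ so close to $\bar x+r_\nu\bar\omega$ that $z^\nu\to\bar x$ and $\omega(z^\nu)\to\bar\omega$.

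Take a fixed cutoff function $\chi$, equal to $1$ near $\bar x$ and with small support. Define new maps $S_\nu$ by

$$S_\nu(x)=x+\chi(x)\big(z^\nu-\bar x+\omega(z^\nu)(\bar\omega-\omega(z^\nu))^\top(x-\bar x)\big)$$

near each such $\bar x$, and $S_\nu(x)=x$ elsewhere. Then $S_\nu\to\mathrm{id}$ in $C^2$, and the functions $\Gamma_\nu=r_\nu-d_M\circ S_\nu$ satisfy (A2) and (A3). Since $\Gamma_\nu(\bar x)=0$ and $\nabla\Gamma_\nu(\bar x)=-\bar\omega$, the point $\bar x$ is a KKT point of $(f,\Gamma_\nu)$.

To see that it is the only one nearby, pass to the equivalent pair $(f_\nu,r_\nu-d_M)$, where $f_\nu=f\circ S_\nu^{-1}\to f$ in $C^2$. Write $r=r_\nu$ and $z=z^\nu$. In a small fixed ball around $\bar x$ the KKT points of this pair are the zeros on $\{d_M=r\}$ of

$$e(x)=\nabla f_\nu(x)+|\nabla f_\nu(x)|\,\omega(x).$$

For $x$ in this ball with $d_M(x)=r$ put $u(x)=x-r\omega(x)$ and

$$q(x)=\nabla f(u(x))-\nabla f_\nu(x)+e(x)\ \in\ \nabla f(u(x))+N(u(x)).$$

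Let $\Delta=|x-z|+|e(x)|$. From $\omega=(e-\nabla f_\nu)/|\nabla f_\nu|$ and $e(z)=0$ we get $|\omega(x)-\omega(z)|=O(\Delta)$, uniformly in $\nu$. Moreover, the Lipschitz constant of $x\mapsto\nabla f(x-r\omega(z))-\nabla f_\nu(x)$ on the ball tends to zero. Hence, as $\nu\to\infty$ and uniformly in $x$,

$$|u(x)-u(z)|\ge|x-z|-o(1)\Delta,\qquad|q(x)-q(z)|\le|e(x)|+o(1)\Delta.$$

Also $q(x)=e(x)+o(1)$. For large $\nu$, Lemma 3.10 therefore yields

$$|x-z|\le C'|e(x)|\qquad\text{whenever }|e(x)|<\rho/2.\tag{3.1}$$

So $z$ is the only KKT point in the ball, and by Lemma 3.8(b) the KKT set is unchanged.

The map $e$ is differentiable at $z$, and by (3.1) $De(z)$ is injective on the tangent space $\omega(z)^\perp$. Let $\Pi$ be the orthogonal projection onto this space and $\lambda=|\nabla f_\nu(z)|$. Using $|\omega|=1$ one computes

$$De(z)=\Pi\big(D^2f_\nu(z)+\lambda D^2d_M(z)\big).$$

Thus the reduced Hessian of the Lagrangian is nonsingular. This property is invariant under $S_\nu$. Fix a large $\nu$ and put $\Gamma=\Gamma_\nu$.

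*Step 3: smoothness near the KKT points.* At a boundary KKT point $\bar x$ the gradient $\nabla\Gamma$ is differentiable. Let $\pi$ be the second order Taylor polynomial of $\Gamma$ at $\bar x$, and let $\zeta$ be a cutoff function supported in the unit ball and equal to $1$ near $0$. Near each such $\bar x$ replace $\Gamma$ by

$$\Gamma^s=\Gamma+\zeta\big((x-\bar x)/s\big)(\pi-\Gamma).$$

Then $\Gamma^s-\Gamma\to0$ in $C^1$ as $s\searrow0$. Uniformly in $s$ we have $\Gamma^s-\pi=o(|x-\bar x|^2)$ and $\nabla\Gamma^s-\nabla\pi=o(|x-\bar x|)$.

Hence the map $(x,\lambda)\mapsto(\nabla f-\lambda\nabla\Gamma^s,\Gamma^s)$ is differentiable at the KKT pair, uniformly in $s$. Its derivative there does not depend on $s$ and is nonsingular by Step 2. The multiplier $|\nabla f|/|\nabla\Gamma^s|$ of any nearby KKT point is close to that of $\bar x$. So $\bar x$ is the only KKT point in a neighborhood independent of $s$. Fix a small $s$. By Lemma 3.8(b) the KKT set is unchanged, and now all its points are nondegenerate.

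*Step 4: a polynomial.* Mollify $\Gamma^s$ and apply the Weierstrass theorem in $C^2(\bar\Omega)$. This gives polynomials $P_\nu$ which converge to $\Gamma^s$ uniformly on $\bar\Omega$, in $C^1$ near its zero set, and in $C^2$ near the boundary KKT points.

Let $R_1<R_2$ be smaller than the radius of $\Omega$, with $\{\Gamma^s\ge0\}\subset\{|x|<R_1\}$. Subtract $(|x|/R_2)^{2N_\nu}$ from $P_\nu$. Then add a Hermite interpolation polynomial of fixed degree, so that values and gradients agree with those of $\Gamma^s$ at the boundary KKT points. If the integers $N_\nu$ grow fast enough, the coefficients of this correction tend to zero, the stated convergence persists on $\{|x|\le R_1\}$, and the resulting polynomials are negative for all $|x|\ge R_1$.

The old KKT points are KKT points for these polynomials. For large $\nu$ they are nondegenerate, and the inverse function theorem and Lemma 3.8(b) exclude others. Let $P$ be such a polynomial.

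*Conclusion.* Lemma 3.8(a), applied four times, gives Theorem 3.5(a), and part (b) has been shown. We can arrange that in each step Lemma 3.8(c) applies to finitely many prescribed separating triples, at least one for each KKT point. By Lemma 3.9 for the constraint $P$, each triple has the homology required in Definition 2.4, with $k$ the Morse index on $M_P$. Any two triples for the same point can be prescribed together, so $k$ does not depend on the triple. This proves the existence of the index and Theorem 3.5(c). At nondegenerate points of *SIP* the index is the Morse index by Lemma 3.9.

A local minimizer $\bar x$ is strict, because it is an isolated KKT point. For small $\delta$ there is then a local minimizer on $M_P$ close to $\bar x$. It must be $\bar x$, so $\operatorname{ind}(\bar x)=0$.

Conversely, let $\operatorname{ind}(\bar x)=0$. Then some path component of $M_{c_2}$ misses $M_{c_1}$. The set $M_{c_2}$ is locally path connected, since the flow from Lemma 3.8 moves nearby points in a short time into a small ball in its interior. So this component is compact and relatively open. A minimizer of $\hat f$ on it is a local minimizer on $M$ with value in $(c_1,c_2]$, and therefore equals $\bar x$. □

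### 3.4 The mollified Hessian at local minimizers

In this and the next subsection let $\varepsilon_\nu\searrow0$ and $\tau_\nu\to0$. Let $x^\nu\to\bar x$ be KKT points of $SIP^{\varepsilon_\nu,\tau_\nu}$ with multipliers $\lambda_\nu\to\lambda$. Put

$$W_\nu=D^2f(x^\nu)-\lambda_\nu D^2G^{\varepsilon_\nu}(x^\nu),\qquad T_\nu=\ker Df(x^\nu),\qquad\langle h\rangle_\nu=(\eta_{\varepsilon_\nu}*h)(x^\nu).$$

Our aim is to show that, for large $\nu$,

$$W_\nu|_{T_\nu}\ \text{is nonsingular and has exactly }\operatorname{ind}(\bar x)\text{ negative eigenvalues.}\tag{3.2}$$

The first lemma says that a direction of nonpositive curvature is asymptotically orthogonal to the individual gradients that enter the average, and not only to the average.

**Lemma 3.11** *Let $\lambda>0$, $d^\nu\in T_\nu$, $d^\nu\to d$ and $W_\nu[d^\nu]\le0$. Then $\langle|DG\,d|\rangle_\nu\to0$.*

*Proof* For large $\nu$ we have $DG^{\varepsilon_\nu}(x^\nu)d^\nu=0$, and $D^2G^{\varepsilon_\nu}(x^\nu)[d^\nu]$ is bounded below. The functions

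$$F_\nu(z)=\frac{G(x^\nu+\varepsilon_\nu z)-G(x^\nu)}{\varepsilon_\nu}-\frac{\kappa\varepsilon_\nu}2|z|^2$$

are concave and uniformly Lipschitz on $\{|z|\le2\}$. It suffices to prove the claim along any subsequence on which they converge uniformly, say to $F$. Then $F$ is concave and $\nabla F_\nu\to\nabla F$ almost everywhere. Since

$$D(\eta*F_\nu)(0)=DG^{\varepsilon_\nu}(x^\nu),\qquad D^2(\eta*F_\nu)(0)=\varepsilon_\nu\big(D^2G^{\varepsilon_\nu}(x^\nu)-\kappa I\big),$$

we obtain $D(\eta*F)(0)d=0$ and $D^2(\eta*F)(0)[d]\ge0$.

Now $D^2F$ is a negative semidefinite matrix-valued measure, and $\eta>0$ on the open unit ball. So $D^2F[d]$ vanishes on this ball, and by semidefiniteness so does $D^2F\,d$. Hence $DF\,d$ is almost everywhere constant on the ball. Its mean with respect to $\eta$ is zero, so the constant is zero. Dominated convergence completes the proof. □

**Lemma 3.12** *If $\bar x$ is a local minimizer, then (3.2) holds for large $\nu$.*

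*Proof* As $\bar x$ is a strict local minimizer, Lemma 3.8(a) shows that every sufficiently small perturbation has a local minimizer close to $\bar x$. By strong stability this is its only KKT point in $U$.

Suppose that, along a subsequence, there are unit vectors $d^\nu\in T_\nu$ with $d^\nu\to d$ and $W_\nu[d^\nu]\le0$. We reach a contradiction by constructing arbitrarily small perturbations for which $\bar x$ is a KKT point but not a local minimizer.

*Step 1: selection of finitely many points.* Let first $\lambda>0$, so that $G(\bar x)=0$. By Alexandrov's theorem [3, Chap. 6], $G$ has a second order Taylor expansion at almost every point $u$. The matrix $D^2G(u)$ in this expansion is the density of the absolutely continuous part of the distributional Hessian, and the singular part is negative semidefinite. For $h_\nu(u)=-D^2G(u)[d^\nu]\ge-\kappa$ this gives

$$D^2f(x^\nu)[d^\nu]+\lambda_\nu\langle h_\nu\rangle_\nu\le W_\nu[d^\nu]\le0.\tag{3.3}$$

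The mean of an integrable vector function lies in the convex hull of its values on any set of full measure. So the three means $\langle\nabla G\rangle_\nu$, $\langle|DG\,d|\rangle_\nu$ and $\langle h_\nu\rangle_\nu$ are reproduced by one convex combination of the values at $n+3$ points $u^{i,\nu}$. These points lie within distance $\varepsilon_\nu$ of $x^\nu$, and $G$ has a second order expansion at each. Choose $y^{i,\nu}\in Y_\star(u^{i,\nu})$.

Pass to a subsequence on which the weights converge, and discard the points whose weights tend to zero. For the others $h_\nu(u^{i,\nu})$ is bounded, by (3.3) and $h_\nu\ge-\kappa$. We may thus assume

$$h_\nu(u^{i,\nu})\to h_i,\qquad y^{i,\nu}\to y^i\in Y_0(\bar x),\qquad\nabla G(u^{i,\nu})\to a_i=\nabla_xg(\bar x,y^i).$$

Let $\mu_i$ be $\lambda$ times the limiting weight. The discarded terms in (3.3) have a nonnegative lower limit. Together with Lemma 3.11 this yields

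$$\sum_{i=1}^p\mu_ia_i=\nabla f(\bar x),\qquad a_i^\top d=0,\qquad D^2f(\bar x)[d]+\sum_{i=1}^p\mu_ih_i\le0.\tag{3.4}$$

By EMFCQ the vectors $\mu\ge0$ which solve the first equation form a polytope. Replace $\mu$ by a vertex minimizing $\sum\mu_ih_i$, and discard its zero entries. Then (3.4) persists and the $a_i$ are linearly independent. In particular the $y^i$ are distinct.

If $\lambda=0$, then $\nabla f(\bar x)=0$, and (2.3) gives $D^2f(\bar x)[d]\le0$. So (3.4) holds with $p=0$.

*Step 2: the selected points are moved to $\bar x$.* Let $a_i^\nu$ be the orthogonal projection of $\nabla G(u^{i,\nu})$ onto $(d^\nu)^\perp$. By (3.4), $a_i^\nu\to a_i$. Put $g_0^\nu=g+1/\nu$ and, for $i\ge1$,

$$g_i^\nu(x,y)=g(x-\bar x+u^{i,\nu},y)-G(u^{i,\nu})+\big(a_i^\nu-\nabla G(u^{i,\nu})\big)^\top(x-\bar x).$$

Choose a smooth partition of unity $\chi_0,\dots,\chi_p$ on $\mathbb R^m$ with $\chi_i=1$ near $y^i$ for $i\ge1$. For a small fixed $\rho>0$ define

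$$\tilde g=\sum_{i=0}^p\chi_i(y)\,g_i^\nu,\qquad\tilde f=f+\sum_{i=1}^p\mu_i(a_i^\nu-a_i)^\top(x-\bar x)-\rho|x-\bar x|^2.$$

This perturbation has size $O(\rho)+o(1)$. Its lower level optimal value function is at least $\min_iG_i^\nu$, where $G_i^\nu=\min_{y\in Y}g_i^\nu(\cdot,y)$. We have $G_0^\nu(\bar x)>0$ and $G_i^\nu(\bar x)=0$ for $i\ge1$, so $\bar x$ is feasible. For large $\nu$ the index $y^{i,\nu}$ is active at $\bar x$ with gradient $a_i^\nu$. Hence $\bar x$ is a KKT point of the perturbed problem.

Choose $b$ with $(a_i^\nu)^\top b=h_\nu(u^{i,\nu})+1/\nu$ for $1\le i\le p$, and let $x(t)=\bar x+td^\nu+\frac{t^2}2b$. The expansion of $G$ at $u^{i,\nu}$ gives $G_i^\nu(x(t))=t^2/(2\nu)+o(t^2)$ for $i\ge1$. So $x(t)$ is feasible for small $t$. On the other hand,

$$\tilde f(x(t))-\tilde f(\bar x)=\frac{t^2}2\Big(D^2f(\bar x)[d^\nu]+\sum_{i=1}^p\mu_i\big(h_\nu(u^{i,\nu})+\tfrac1\nu\big)-2\rho\Big)+o(t^2).$$

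By (3.4) the bracket is negative for large $\nu$. Thus $\bar x$ is not a local minimizer of the perturbed problem. □

### 3.5 The mollified Hessian at points of positive index

We first realize the matrices (2.2) by perturbations, writing $H_i^{*,\delta}$ for $H_{y^i}^{*,\delta}$.

**Lemma 3.13** *Let $\bar x\in M$, and let $y^1,\dots,y^p\in Y_0(\bar x)$ be distinct points at which LICQ holds, with $a_i=\nabla_xg(\bar x,y^i)$. Let $*=0$, or let $*=+$ and LLC hold. There is a constant $C$ such that, for all $\delta>0$ and $\tilde a_i\in\mathbb R^n$, some $\tilde g$ with $\|\tilde g-g\|\le C(\delta+\sum|\tilde a_i-a_i|)$ has the following properties. The point $\bar x$ is feasible, it has exactly $p$ active indices, these are nondegenerate, and the reduced constraints have gradients $\tilde a_i$ and Hessians $H_i^{*,\delta}$ at $\bar x$.*

*Proof* Take a smooth partition of unity $\chi_0,\dots,\chi_p$, where for $i\ge1$ the function $\chi_i$ is supported in the coordinate patch of $y^i$ and equals $1$ near $y^i$. With $w$ denoting the coordinates in the respective patch, put

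$$\hat g=g+\delta\chi_0+\sum_{i=1}^p\chi_i\Big(\frac\delta2|w|^2+(\tilde a_i-a_i)^\top(x-\bar x)\Big).$$

On $Y$ the function $\hat g(\bar x,\cdot)$ is nonnegative and vanishes exactly at the $y^i$. Its Hessian there is positive definite on $T^*$. For $*=0$ it remains to add the terms $\delta\chi_i\sum_{l\in K_0}w_l$, which make all lower level multipliers positive.

For $*=+$ we work in each patch separately. The point $w=0$ is a nondegenerate local minimizer of $\hat g(\bar x,\cdot)$ on the larger set $Y^+=\{w_l\ge0,\ l\in K_+\}$. Hence $\hat g(\bar x,\cdot)>0$ on $(Y^+\cap E)\setminus\{0\}$ for a small ball $E$ around $0$. Let $\bar e$ be the sum of the coordinate vectors with $l\in K_0\setminus K_+$, and let $\zeta$ be a cutoff function supported in $E$ and equal to $1$ near $0$. Put

$$\tilde g(x,w)=\hat g(x,w-t\zeta(w)\bar e).$$

For small $t>0$ the inner map is a diffeomorphism of $E$ which sends $Y\cap E$ into $Y^+$ and $t\bar e$ to $0$. So the active index becomes $t\bar e$, where exactly the constraints $l\in K_+$ are active. The derivatives of $\tilde g$ there are those of $\hat g$ at $0$. Finally, $\tilde g\to\hat g$ in $C^2$ as $t\to0$. □

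Let $k=\operatorname{ind}(\bar x)$. Strong stability, Lemma 3.8(c) and Lemma 3.9 give the following property, which is inherited by sufficiently small perturbations of *SIP*:

(I) There is $\alpha>0$ such that every nondegenerate KKT point in $U$ of an $\alpha$-perturbation has Morse index $k$.

**Lemma 3.14** *In the setting of Lemma 3.13 assume (I) and (2.1). There is $\rho>0$ such that, for $0<\delta<\rho$ and linearly independent $\tilde a_i$ with $|\tilde a_i-a_i|<\rho$, the restriction of*

$$Q=D^2f(\bar x)-\sum_{i=1}^p\mu_iH_i^{*,\delta}$$

*to $\{\tilde a_1,\dots,\tilde a_p\}^\perp$ has exactly $k$ negative eigenvalues and no eigenvalue in $(-\rho,\rho)$.*

*Proof* Let $|s|<\rho$ be such that the restriction of $Q+sI$ is nonsingular. Take $\tilde g$ from Lemma 3.13 and

$$\tilde f=f+\Big(\sum_i(\mu_i+t)\tilde a_i-\nabla f(\bar x)\Big)^\top(x-\bar x)+\frac s2|x-\bar x|^2.$$

For small $t>0$ the point $\bar x$ is a nondegenerate KKT point of $(\tilde f,\tilde g)$. Its Morse index is the number of negative eigenvalues of the restriction of $Q+sI$. If $\rho$ is small, (I) shows that this number is $k$. This holds for all but finitely many $s\in(-\rho,\rho)$, which proves the claim. □

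**Lemma 3.15** *Let $k\ge1$ and let LLC hold at $\bar x$.*

*(a) $Y_0(\bar x)=\{y^1,\dots,y^p\}$ is finite and $a_1,\dots,a_p$ are linearly independent. In particular, the multipliers $\mu_i$ are unique.*

*(b) At each $y^i$ we have $D_w^2g(\bar x,0)\succ0$ on $T^+$.*

*(c) Put $Q^*=D^2f(\bar x)-\sum\mu_iH_i^{*,0}$, $E^0=\{a_1,\dots,a_p\}^\perp$ and $E^+=\{a_i\mid\mu_i>0\}^\perp$. Then $Q^+|_{E^0}$ and $Q^0|_{E^+}$ are nonsingular, and each has $k$ negative eigenvalues.*

*Proof* (a) Choose active indices $y^1,\dots,y^p$ which satisfy (2.1) and whose gradients form a basis of the span of all active gradients. Suppose that there is a further active index $y^{p+1}$, and put $\mu_{p+1}=0$. Apply Lemma 3.14 with $*=0$ and the same small $\delta$ to the first $p$ indices and to all $p+1$ indices. The matrix $Q$ is the same in both cases.

The restriction of $Q$ to $E^0$ has $k\ge1$ negative eigenvalues. Let $d\in E^0$ be an eigenvector for one of them. For small $t\ne0$ the vectors $a_1,\dots,a_p,\,a_{p+1}+td$ are linearly independent, with orthogonal complement $E^0\cap d^\perp$. There $Q$ has only $k-1$ negative eigenvalues, contrary to Lemma 3.14. This argument used only (I) and LICQ at the active indices.

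(b) Suppose that $D_w^2g(\bar x,0)[w^0]=0$ for a unit vector $w^0\in T^+$ at $y^1$. Take $\tilde g$ from Lemma 3.13 with $*=+$ and $\tilde a_i=a_i$, and let $w'$ be its active index near $y^1$. Consider

$$\psi(s)=\min\{\tilde g(\bar x,w)\mid w\in Y\text{ near }w',\ (w^0)^\top(w-w')=s\}.$$

For $s=0$ the minimizer $w'$ is nondegenerate, so $\psi$ is $C^2$ near $0$. We have $\psi\ge0$, $\psi(0)=\psi'(0)=0$, and by LLC

$$\psi''(0)=\min\{D_w^2g(\bar x,0)[w]+\delta|w|^2\mid w\in T^+,\ (w^0)^\top w=1\}=\delta.$$

Let $\zeta$ be a fixed cutoff function with values in $[0,1]$, equal to $1$ near $0$. Subtract from $\tilde g$ the function

$$\zeta\big((w-w')/r\big)\,\psi\big((w^0)^\top(w-w')\big).$$

For small $r$ its $C^2$ norm is $O(\delta)$. By the definition of $\psi$, the point $\bar x$ stays feasible, and it is still a KKT point. But now the minimizers defining $\psi(s)$ are active indices for all small $s$. For small $\delta$ the perturbed problem satisfies (I), and LICQ holds at its active indices. This contradicts the argument for (a).

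(c) Apply Lemma 3.14 with $\tilde a_i=a_i$, once with $*=+$ and all active indices, and once with $*=0$ and the indices with $\mu_i>0$. By (b), $H_i^{*,\delta}\to H_i^{*,0}$ as $\delta\to0$. The gap $(-\rho,\rho)$ in the spectrum persists in the limit. □

**Lemma 3.16** *If $k\ge1$ and LLC holds at $\bar x$, then (3.2) holds for large $\nu$.*

*Proof* If $p=0$, then eventually $\lambda_\nu=0$, and Lemma 3.15(c) gives the claim. Let $p\ge1$.

*Step 1: the local structure of $G$.* At each $y^i$, LICQ and the strong second order sufficient condition hold by Lemma 3.15(b). By Robinson's theorem [17], for $x$ near $\bar x$ the lower level problem has a locally unique KKT point $y^i(x)$ near $y^i$, which is Lipschitz in $x$ together with its multiplier. Hence $G=\min_iG_i$ near $\bar x$, where $G_i(x)=g(x,y^i(x))$ has the Lipschitz gradient $\nabla_xg(x,y^i(x))$.

For $K_+\subset J\subset K_0$ let $G_{i,J}$ be the local optimal value function near $y^i$ under the equality constraints $w_l=0$, $l\in J$. It is $C^2$, and its Hessian at $\bar x$ is given by (2.2) with $\delta=0$ and a subspace between $T^0$ and $T^+$. At each $x$ the gradient $\nabla G_i(x)$ equals one of the $\nabla G_{i,J}(x)$. Lipschitz maps have the same derivative almost everywhere on the set where they agree. Therefore

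$$H_i^{+,0}-o(1)I\preceq D^2G_i(x)\preceq H_i^{0,0}+o(1)I\tag{3.5}$$

for almost all $x$, as $x\to\bar x$.

By Lemma 3.15(a) the $G_i$ are part of a $C^1$ coordinate system, in which the sets $X_i=\{G_i=G\}$ are polyhedral. Put $\xi_{ij}=\nabla G_i-\nabla G_j$, which is bounded away from zero for $i\ne j$. The divergence theorem on the sets $X_i$ gives

$$D^2G^{\varepsilon_\nu}(x^\nu)=\sum_i\langle1_{X_i}D^2G_i\rangle_\nu-B_\nu,\qquad B_\nu[d]=\sum_{i<j}\int_{X_i\cap X_j}\eta_{\varepsilon_\nu}(x^\nu-u)\frac{(\xi_{ij}(u)^\top d)^2}{|\xi_{ij}(u)|}\,dS(u).$$

Let $\theta_i^\nu=\langle1_{X_i}\rangle_\nu$. Put $b_i^\nu=\langle1_{X_i}\nabla G_i\rangle_\nu/\theta_i^\nu$ if $\theta_i^\nu>0$, and $b_i^\nu=\nabla G_i(x^\nu)$ otherwise. Then $b_i^\nu\to a_i$ and $\nabla f(x^\nu)=\sum\lambda_\nu\theta_i^\nu b_i^\nu$, so that $\lambda_\nu\theta_i^\nu\to\mu_i$. With (3.5) we obtain

$$Q^0-o(1)I\ \preceq\ W_\nu-\lambda_\nu B_\nu\ \preceq\ Q^++o(1)I,\qquad B_\nu\succeq0.\tag{3.6}$$

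*Step 2: at least $k$ negative eigenvalues.* The spaces $E_\nu=\{b_1^\nu,\dots,b_p^\nu\}^\perp$ lie in $T_\nu$ and converge to $E^0$. Let $d\in E_\nu$ be a unit vector. Since the $\nabla G_i$ are Lipschitz, $|\xi_{ij}(u)^\top d|=O(\varepsilon_\nu)$ for $|u-x^\nu|\le\varepsilon_\nu$. The kernel is $O(\varepsilon_\nu^{-n})$, and the area of the interfaces within its support is $O(\varepsilon_\nu^{n-1})$. Thus $B_\nu[d]=O(\varepsilon_\nu)$, uniformly in $d$. By (3.6) and Lemma 3.15(c), $W_\nu$ is negative definite on a $k$-dimensional subspace of $T_\nu$ for large $\nu$.

*Step 3: at most $k$ nonpositive eigenvalues.* Otherwise, along a subsequence, $W_\nu\preceq0$ on subspaces $V_\nu\subset T_\nu$ of dimension $k+1$ which converge to a subspace $V$. By (3.6), $Q^0\preceq0$ on $V$.

We claim that $V\subset E^+$. If $\lambda=0$, all $\mu_i$ vanish and $E^+=\mathbb R^n$. If $\lambda>0$ and $d\in V$, Lemma 3.11 gives $\sum_i\theta_i^\nu|a_i^\top d|\to0$, so $a_i^\top d=0$ whenever $\mu_i>0$. Thus $Q^0\preceq0$ on a subspace of $E^+$ of dimension $k+1$, contrary to Lemma 3.15(c). □

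### 3.6 Correspondences between KKT points

*Proof of Theorem 3.6* Lemma 3.8 gives (a). It also shows that, for small parameters, all KKT points of $SIP^{\varepsilon,\tau}$ are as close as we wish to those of *SIP* and have bounded multipliers. Fix a KKT point $\bar x$. By Theorem 3.4, Lemmas 3.12 and 3.16, and an argument by contradiction, every KKT point $x\in U(\bar x)$ of $SIP^{\varepsilon,\tau}$ has the property (3.2) once $\varepsilon$ and $|\tau|$ are small.

Such a point is therefore nondegenerate with Morse index $\operatorname{ind}(\bar x)$, unless $Df(x)=0$ and $G^\varepsilon(x)=\tau$. If $Df(\bar x)\ne0$, then $Df$ has no zero near $\bar x$. If $Df(\bar x)=0$, then $\bar x$ is its only zero nearby, by Lemma 3.10. So the only possible degenerate point is the one described in (c). When it does not occur, Lemmas 3.8(c) and 3.9 and Definition 2.4 show that $U(\bar x)$ contains exactly one KKT point.

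Now let $Df(\bar x)=0$ and $G^\varepsilon(\bar x)=\tau$. Then $\bar x$ is a KKT point of $SIP^{\varepsilon,\tau'}$ for all $\tau'\le\tau$. A second KKT point of $SIP^{\varepsilon,\tau}$ in $U(\bar x)$ would be nondegenerate, and so it would persist for $\tau'$ slightly below $\tau$. This contradicts the case already treated. Parts (b) and (c) follow.

For $\tau=\kappa\varepsilon^2$, (2.3) gives $G\ge\kappa\varepsilon^2/2$ on $M^{\varepsilon,\tau}$. In particular $G^\varepsilon(\bar x)<\tau$ if $G(\bar x)=0$. If $G(\bar x)>0$, then $G^\varepsilon(\bar x)>\tau$ for small $\varepsilon$. This proves (d). □

*Proof of Theorem 3.7* Assume (i), and choose small disjoint balls as in Definition 2.1. By Lemma 3.8, every sufficiently small perturbation is admissible and has exactly one KKT point in the interior of each ball, and no others. These points are again strongly stable. Since LLC is automatic, Theorem 3.6(b) for the perturbed problem gives (ii).

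Assume (ii), and decrease $\alpha$ so that $\alpha$-perturbations are admissible and have all their KKT points in the interiors of the balls. Letting $\varepsilon\to0$ and using Lemma 3.8(b), we see that every $\alpha$-perturbation has a KKT point in each ball.

Suppose that an $\alpha/2$-perturbation has two KKT points in one ball. At each of them choose (2.1) with linearly independent gradients. Apply the constructions from the proofs of Lemmas 3.13 and 3.14 with $*=0$, and multiply the changes by cutoff functions in $x$ with disjoint supports. This gives an $\alpha$-perturbation for which both points are nondegenerate. By Theorem 2.3 and Lemma 3.8(b), its mollifications have two KKT points in the ball for small $\varepsilon$, contrary to (ii). □

### 3.7 The lower level condition cannot be omitted

We construct a strongly stable saddle point at which mollification creates a local minimizer.

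*A homogeneous saddle.* Write $u=(s,z)\in\mathbb R^2\times\mathbb R$. The matrices

$$A(\theta)=I+2\begin{pmatrix}\sin\theta&\cos\theta\\\cos\theta&-\sin\theta\end{pmatrix}$$

have eigenvalues $3$ and $-1$, while $A(\pi/2)+A(-\pi/2)=2I$. Let $\vartheta\in C^\infty(\mathbb R)$ equal $0$ on $(-\infty,-2]$ and $\pi/2$ on $[-1,\infty)$. Put

$$\theta(u)=\operatorname{sgn}(z)\,\vartheta\big(\ell^{-1}\ln(|z|/|s|)\big),\qquad\phi(u)=\tfrac12A(\theta(u))[s]+\tfrac C2z^2.$$

The function $\theta$ extends smoothly to $\mathbb R^3\setminus\{0\}$. So $\phi$ is smooth there and positively homogeneous of degree two, and $\nabla\phi$ is Lipschitz on $\mathbb R^3$.

We have $D_s^2\phi=A(\theta)+O(1/\ell)$, and $\theta=\operatorname{sgn}(z)\pi/2$ for $|z|\ge e^{-\ell}|s|$. Hence, for large $\ell$, the block $D_s^2\phi$ is uniformly nonsingular and its mean over the unit sphere is positive definite. Taking $C$ large afterwards, we obtain by Schur complements that $D^2\phi$ is nonsingular off the origin and has a positive definite spherical mean.

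By Euler's identity, $\nabla\phi(u)=D^2\phi(u)u\ne0$ for $u\ne0$. So $\nabla\phi$ is a proper local diffeomorphism of the simply connected set $\mathbb R^3\setminus\{0\}$, and hence a diffeomorphism. By homogeneity it is a bi-Lipschitz bijection of $\mathbb R^3$.

*The semi-infinite problem.* Choose $\beta$ so that $\sigma=\phi+\frac\beta2|\cdot|^2$ is strongly convex. Its conjugate $\sigma^*$ is strongly convex with Lipschitz gradient. For $x=(x_0,u)$ let

$$f(x)=x_0,\qquad g(x,y_0,y)=x_0+y_0-u^\top y+\tfrac\beta2|u|^2,\qquad Y=\{(y_0,y)\mid\sigma^*(y)\le y_0\le1\}.$$

Near the origin $G(x)=x_0-\phi(u)$. The origin is a KKT point, and it is not a local minimizer because $A(0)$ is indefinite.

To check strong stability, take a small perturbation and put $\hat g(x,y)=\tilde g(x,\sigma^*(y),y)$. The function $\tilde g$ increases in $y_0$, and $\hat g$ is strongly convex in $y$. So the KKT points near the origin correspond to the zeros near $(x,y,\lambda)=(0,0,1)$ of the map $(\nabla\tilde f-\lambda\nabla_x\hat g,\ \nabla_y\hat g,\ \hat g)$. On a small ball around this point, it differs from

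$$F_0(x,y,\lambda)=\big(1-\lambda,\ y-\beta u,\ \nabla\sigma^*(y)-u,\ x_0\big)$$

by a map with small Lipschitz constant, whose value at the centre tends to zero with the perturbation. The equations $y-\beta u=q$ and $\nabla\sigma^*(y)-u=q'$ reduce to $\nabla\phi(u+q')=q-\beta q'$. Thus $F_0$ has a Lipschitz inverse, and Banach's fixed point theorem gives exactly one zero in the ball, close to its centre.

The global assumptions can be met as follows. Add an isolated index carrying the constraint $\rho^2-|x|^2\ge0$. For small $\rho$ the active gradients of the two constraints $x_0\ge\phi(u)$ and $|x|^2\le\rho^2$ are linearly independent, and the origin is the only KKT point with $|x|<\rho$. By Sard's theorem, a small linear change of $f$, cut off near the origin, makes the KKT points on the sphere nondegenerate for this finite description, and it creates none inside. These points are strongly stable by the implicit function theorem, since $\sigma^*$ is smooth away from $0$. So Assumptions 3.1–3.3 hold.

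*The mollified problem.* Near the origin $G^\varepsilon(x)=x_0-\phi^\varepsilon(u)$, where $\phi^\varepsilon$ is the convolution of $\phi$ with a radial kernel. The function $\phi$ is invariant under $s\mapsto-s$ and under $(s_1,s_2,z)\mapsto(s_2,s_1,-z)$. Therefore $\nabla\phi^\varepsilon(0)=0$. Moreover, $D^2\phi^\varepsilon(0)$ is the spherical mean of $D^2\phi$, which is positive definite.

Thus $(\phi^\varepsilon(0)+\tau,0)$ is a nondegenerate local minimizer of $SIP^{\varepsilon,\tau}$, and it converges to a KKT point of positive index. The conclusion of Theorem 3.6(c) fails, while Theorem 3.5 still applies.

In this example the boundary of $Y$ is $C^{1,1}$ but not $C^2$ at the active index, so no $C^2$ description of $Y$ satisfies LICQ there. We leave open whether LICQ alone can replace LLC when $Y$ has corners.

## 4 A feasible min–max digraph

Consider a compact connected set given by one smooth inequality satisfying LICQ, and a smooth function $f$ such that all KKT points of $f$ and $-f$ are nondegenerate. In [11] each Riemannian metric is adapted to the constraint so that it defines ascent and descent flows on this set. The *min–max digraph* has the local minimizers and maximizers as nodes. An arc leads from a minimizer to a maximizer if the ascent flow connects arbitrarily small neighborhoods of the two, and in the opposite direction if the descent flow does. For generic metrics this digraph is strongly connected ([11]; see [12, Theorem 4.5]).

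The application in [12] requires nondegeneracy for *SIP*, and its trajectories may leave $M$. Theorem 3.6 weakens the first restriction and removes the second.

**Corollary 4.1** *Let $M$ be connected and $f\in C^\infty$, and let the hypotheses of Theorem 3.6 hold for $f$ and for $-f$. For small $\varepsilon>0$, $\tau=\kappa\varepsilon^2$ and generic metrics, the min–max digraph of $SIP^{\varepsilon,\tau}$ is strongly connected, and its trajectories run in the interior of $M$. Its nodes correspond bijectively to the local minimizers and maximizers of $f$ on $M$, and they converge to these as $\varepsilon\to0$.*

*Proof* By Theorem 3.6, $M^{\varepsilon,\tau}$ is a compact connected subset of the interior of $M$ which satisfies LICQ, and all KKT points of $\pm f$ on it are nondegenerate. So the result of [11] applies. The statement about the nodes follows from Theorems 3.4 and 3.6, since index zero characterizes local minimizers in both problems. □

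## References

1. Commaret, A.: Generalized Morse theory for tubular neighborhoods. arXiv:2401.04034
2. Danskin, J.M.: The Theory of Max–Min and its Applications to Weapons Allocation Problems. Springer, New York (1967)
3. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
4. Federer, H.: Curvature measures. Trans. Am. Math. Soc. **93**, 418–491 (1959)
5. Fu, J.H.G.: Curvature measures and generalized Morse theory. J. Differ. Geom. **30**, 619–642 (1989)
6. Guerra, A., Tione, R.: Constancy of the index for gradient mappings. arXiv:2506.03906
7. Guerra-Vázquez, F., Rückmann, J.-J.: A note on logarithmic smoothing in semi-infinite optimization under reduction approach. Croat. Oper. Res. Rev. **4**, 19–30 (2013)
8. Jongen, H.Th., Jonker, P., Twilt, F.: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht (2000)
9. Jongen, H.Th., Rückmann, J.-J.: On interior logarithmic smoothing and strongly stable stationary points. SIAM J. Optim. **20**, 2137–2156 (2010)
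10. Jongen, H.Th., Ruiz Jhones, A.: Nonlinear optimization: on the min–max digraph and global smoothing. In: Ioffe, A., Reich, S., Shafrir, I. (eds.) Calculus of Variations and Differential Equations, pp. 119–135. CRC Press, Boca Raton (1999)
11. Jongen, H.Th., Stein, O.: Constrained global optimization: adaptive gradient flows. In: Floudas, C.A., Pardalos, P.M. (eds.) Frontiers in Global Optimization, pp. 223–236. Kluwer, Boston (2004)
12. Jongen, H.Th., Stein, O.: Smoothing by mollifiers. Part I: semi-infinite optimization. J. Glob. Optim. **41**, 319–334 (2008)
13. Jongen, H.Th., Stein, O.: Smoothing by mollifiers. Part II: nonlinear optimization. J. Glob. Optim. **41**, 335–350 (2008)
14. Jongen, H.Th., Twilt, F., Weber, G.-W.: Semi-infinite optimization: structure and stability of the feasible set. J. Optim. Theory Appl. **72**, 529–552 (1992)
15. Klatte, D., Kummer, B.: Strong stability in nonlinear programming revisited. J. Aust. Math. Soc. Ser. B **40**, 336–352 (1999)
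16. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
17. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
18. Rückmann, J.-J.: On existence and uniqueness of stationary points in semi-infinite optimization. Math. Program. **86**, 387–415 (1999)
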